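# Limits of parsimony for low-diameter clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-club is a vertex set that induces a subgraph of diameter at most $k$. For $k\ge 3$, the known integer programming formulations for $k$-clubs in $n$-vertex graphs have, in the worst case, either exponentially many constraints or $\Omega(n^2)$ variables. We show that this choice is essentially forced when the auxiliary variables are *logical*, meaning that they stand for conjunctions and disjunctions nested to a fixed depth. For every fixed $k\ge 3$ and $\varepsilon>0$, there are graphs for which every formulation with at most $n^{2-\varepsilon}$ logical variables has superpolynomially many constraints. This holds for arbitrary real coefficients, and even if $n^c$ further continuous or integer variables of any kind are allowed, where $c=c(\varepsilon)>0$ is small. The exponent 2 is optimal. The restriction to logical variables cannot be dropped: for fixed $k$, we construct a polynomial-size formulation, with large coefficients, that has only $O(n/\log n)$ auxiliary variables.

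**Keywords:** $k$-club; integer programming; auxiliary variables; linearization; relaxation complexity; lower bound

## 1 Introduction

A standard way to ask that a cluster in a network be cohesive is to bound its diameter. In this paper, distances are measured in hops.

**Definition 1** ($k$-club; Mokken (1979)). *A $k$-club of a graph $G=(V,E)$ is a set $S\subseteq V$ with $\operatorname{diam}(G[S])\le k$.*

Integer programs for $k$-clubs have a binary variable $x_v$ for each of the $n$ vertices. When $k=2$, these variables and $O(n^2)$ constraints suffice. When $k\ge3$, the modeler has two kinds of formulation to choose from. The cut-like formulation of Salemi and Buchanan (2020) adds no variables, but it can have exponentially many constraints. Their path-like formulation and the recursive formulation of Veremyev and Boginski (2012) have polynomially many constraints for fixed $k$, but they add up to $\Theta(n^{k-1})$ and $\Theta(kn^2)$ variables. Salemi and Buchanan identify the quadratic number of variables as what keeps the recursive formulation from scaling.

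This paper asks whether anything lies in between.

**Definition 2** (Formulation). *A formulation for $X\subseteq\{0,1\}^n$ is a system of linear inequalities with real coefficients, in $x$ and some auxiliary variables, such that a binary vector $x$ extends to a solution if and only if $x\in X$. Each auxiliary variable is declared continuous or integer. A formulation is compact if it has polynomially many constraints.*

**Definition 3** (Logical variables). *Auxiliary variables $z_1,\dots,z_N$ are logical of depth $d$ if they can be identified with the gates of a circuit of depth at most $d$ so that every $x\in X$ extends to a solution in which each $z_i$ has the value of its gate. Each gate is a conjunction or disjunction of any number of variables $x_v$, earlier gates, and their negations. The remaining auxiliary variables are called unrestricted.*

The definition places no condition on the constraints. The auxiliary variables of the path-like formulation are logical of depth 1. Those of the recursive formulation stand for
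$$y^r_{iv}=x_v\wedge\bigvee_{j\in N(v)}y^{r-1}_{ij}.$$
After naming each disjunction, that formulation has $O(kn^2)$ logical variables of depth $2k$. Our main result shows that the exponent 2 cannot be improved.

**Theorem 1.** *For every $\varepsilon>0$ there is a $c>0$ with the following property. Fix $k\ge3$ and $d\ge1$. For all sufficiently large $n$, there is an $n$-vertex graph such that every formulation for its $k$-clubs with*

- *at most $n^{2-\varepsilon}$ logical variables of depth $d$, and*
- *at most $n^c$ unrestricted variables*

*has at least $n^{c\log n/\log\log n}$ constraints. If there are no unrestricted variables, it has at least $2^{n^c}$ constraints.*

In particular, compact formulations of any kind need $n^{\Omega(1)}$ auxiliary variables in the worst case. One might expect the quadratic bound to hold for all kinds of variables. It does not.

**Theorem 2.** *Fix $k$. Given an $n$-vertex graph and an integer $1\le\beta\le n$, one can construct, in time polynomial in $n$ and $2^\beta$, a formulation for its $k$-clubs with $\lceil n/\beta\rceil+2$ auxiliary variables and at most $2^{\beta+1}\lceil n/\beta\rceil+4$ constraints.*

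Taking $\beta=1$ gives $O(n)$ variables and $O(n)$ constraints. Taking $\beta=\lceil\log n\rceil$ gives a compact formulation with $O(n/\log n)$ auxiliary variables.

### 1.1 Preliminaries

Logarithms are to base 2, and $[r]=\{1,\dots,r\}$. Entropy and mutual information are denoted by $H$ and $I$. We use the chain rule, Pinsker's inequality, and the superadditivity of relative entropy with respect to a product measure. We also use Chernoff bounds, including this form: a sum of independent indicators exceeds $\tau$ with probability at most $2^{-\tau}$ if $\tau$ is at least six times its mean. Three further results are needed.

**Fact 1** (Flatness; Kannan and Lovász (1988)). *If a convex body in $\mathbb R^t$ contains no integer point, then there is a nonzero $a\in\mathbb Z^t$ such that $a\cdot y$ ranges over an interval of length $O(t^2)$ on the body.*

**Fact 2** (Erdős (1945)). *If at least $r$ terms of a sum exceed $\delta$ in absolute value, and all terms receive independent uniform signs, then the sum lies in any given half-open interval of length $2\delta$ with probability at most $1/\sqrt r$.*

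**Fact 3** (Switching lemma; Håstad (1986), cf. Linial et al. (1993)). *For fixed $d$ there is an $\eta\ge(\log n)^{-O(1)}$ such that the following holds. Take a function computed by a depth-$d$ circuit with at most $n$ inputs and $n^2$ gates. Leave each input free with probability $\eta$, and fix the others uniformly at random. Except with probability $n^{-5}$, the resulting function has a decision tree of depth at most $10\log n$.*

### 1.2 Related Work

Jeroslow (1975) and Kaibel and Weltge (2015) prove exponential lower bounds for integer programs that have no auxiliary variables. Hildebrand et al. (2017), Cevallos et al. (2018), and Schade et al. (2023) bound the number of *integer* variables in small formulations. Their count includes the original variables and excludes continuous ones, so it does not address our question. We are not aware of an earlier superlinear lower bound on the number of variables in compact $k$-club formulations.

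With binary auxiliary variables, a formulation is a disjunction of conjunctions of threshold functions. Such circuits and their complements are studied by Hansen and Podolskii (2015) and DiCicco et al. (2024). The $k$-club property has constant-depth circuits of polynomial size for fixed $k$, so arguments based on parity-like functions are not available. We use the iterated disjointness function of Håstad et al. (1995) instead.

Several ingredients are borrowed. Section 2 follows the pattern of parametric integer programming (Eisenbrand and Shmonin, 2008), and Lemma 1 is a weak form of a lemma of Goemans (see Radzik, 1998). Section 3 uses an entropy decrement, as in correlation rounding (Raghavendra and Tan, 2012), and an isolation argument in the spirit of Paturi et al. (1999). Section 4 uses the sphere construction of Behrend (1946) and adapts the gate-by-gate sensitivity argument of Rossman (2008). Section 5 multiplies by selected constants in the manner of Kratsch (2013).

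### 1.3 Our Contributions

In Section 2, we show that a few unrestricted variables can be traded for a union of systems in $x$ alone, each with about the same number of constraints.

In Section 3, we show that each such system captures only a tiny fraction of a certain set $X_L$. This is the main step.

In Section 4, we build a graph whose $k$-clubs contain many copies of $X_L$. If there are at most $n^{2-\varepsilon}$ logical variables, then on some copy all of them become affine in $x$. This proves Theorem 1.

In Section 5, we prove Theorem 2. We conclude in Section 6.

## 2 Eliminating the Unrestricted Variables

Since coefficients are arbitrary, we first bound the number of scales that a slack can have.

**Lemma 1.** *The positive values of an affine function on $\{0,1\}^n$ meet at most $(n+2)^3$ of the intervals $(\Delta/2,\Delta]$, where $\Delta$ is an integer power of two.*

*Proof.* List the points of positive value in nondecreasing order of value. Call $x$ *new* if $(x,1)$ is not in the span of its predecessors. There are at most $n+1$ new points. By Cramer's rule, any other point is a combination of earlier new points with coefficients of absolute value at most $(n+1)!$. Its value therefore lies in $[v,(n+2)!\,v]$, where $v$ is the value of the last new point before it. Each such range meets at most $(n+2)^2$ of the intervals. □

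**Proposition 1.** *Suppose $X\subseteq\{0,1\}^n$ has a formulation with $t$ auxiliary variables and $M$ constraints. Let $M'=M+2t$. Then $X$ is a union of $(nM')^{O(t^3)}$ sets, each of which is the set of binary solutions of $M'$ linear inequalities in $x$.*

*Proof.* Since $X$ is finite, we may add $2t$ bounds on the auxiliary variables. Write the system as $Ax+By\le b$. The fibers $Q_x=\{y\in\mathbb R^t: By\le b-Ax\}$ are now bounded. By compactness, a small increase of every entry of $b$ does not change $X$. After such an increase, the continuous variables can be confined to a fine grid and rescaled. So we may assume that all auxiliary variables are integer.

We cover $X$ by $(nM')^{O(t^2)}$ of its subsets, each having a formulation with $M'$ rows, bounded fibers, and fewer auxiliary variables. The proposition then follows by induction on $t$.

Increase $b$ slightly, so that for each $x\in X$ some point of $Q_x$ has all slacks positive. Fix $x\in X$. Let $\omega_i$ be the maximum slack of row $i$ over $Q_x$, rounded up to a power of two. The maximum is attained at a vertex, so it is the value of one of at most $(M')^t$ affine functions of $x$. By Lemma 1, there are at most $(M')^t(n+2)^3$ possibilities for $\omega_i$.

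Choose a set $J$ of $t$ rows that maximizes $|\det B_J|/\prod_{j\in J}\omega_j$, and define the norm
$$\|y\|=\max_{j\in J}|B_jy|/\omega_j .$$
In this norm $Q_x$ has diameter at most 1. By Cramer's rule and the choice of $J$, every row satisfies $|B_iy|\le t\omega_i\|y\|$.

For each row pick a point of $Q_x$ that maximizes its slack, and let $\bar y$ be the average of these $M'$ points. Its slack in row $i$ is at least $\omega_i/(2M')$. Hence $Q_x$ contains the ball of radius $2r$ around $\bar y$, where $r=1/(4tM')$. Round the slack of $\bar y$ in each row $j\in J$ down to a multiple of $r\omega_j$, and let $\varphi(x)$ be the point with these rounded slacks. Then
$$\operatorname{ball}(\varphi(x),r)\subseteq Q_x\subseteq\operatorname{ball}(\varphi(x),1).$$

The *type* of $x$ consists of $J$, the numbers $\omega_j$ for $j\in J$, and the rounded slacks. There are $(nM')^{O(t^2)}$ types. A type determines the norm, and it determines $\varphi$ as an affine map. Fix a type.

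In the first case, every ball of radius $r/(n+1)$ contains an integer point. Replace the constant term and the $n$ columns of $\varphi$ by integer vectors within this distance. The resulting map $\psi$ satisfies $\psi(x)\in Q_x\cap\mathbb Z^t$ for all $x$ of this type. Substituting $y=\psi(x)$ gives a formulation, without auxiliary variables, for a subset of $X$ that contains these points.

In the other case, Fact 1 gives a primitive integer vector $a$ with $|a\cdot(y-\varphi(x))|\le O(t^2)(n+1)/r$ for all $x$ of this type and all $y\in Q_x$. Round the coefficients of $a\cdot\varphi$ to obtain an integer affine function $\psi$. Every solution for such an $x$ satisfies $a\cdot y=\psi(x)+e$ for an integer $e$ with $|e|\le(nM')^{O(1)}$. A unimodular change of variables makes $a\cdot y$ one of the variables. For each $e$, substitute $\psi(x)+e$ for it. The resulting formulations have $t-1$ auxiliary variables and define subsets of $X$ that cover the type. □

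## 3 A Set That Is Hard to Formulate

Let $L$ be a sufficiently large integer, and put
$$m=L^4,\qquad p=L^{21},\qquad w=L^{33},\qquad q=L^{58},\qquad Q=pwq.$$
Consider $m$ *blocks*, each with $Q$ *terms*. A term is a pair $(u,v)$ of binary variables, and it is *true* if $u=v=1$. Let $X_L\subseteq\{0,1\}^{2mQ}$ be the set of points for which every block has a true term.

**Theorem 3.** *Every formulation for $X_L$ with at most $L^{1/7}$ auxiliary variables has more than $2^{\log^2L/(7\log\log L)}$ constraints.*

We define a distribution $\mu$ on $X_L$. Split each block into $p$ *groups*, and arrange the terms of each group in $w$ columns of size $q$. The $u$-variables of a group form its left *half*, and the $v$-variables form its right half. There are $K=2mp$ halves. We only consider assignments in which each half has exactly one 1 per column. The value of a half is then a vector in $[q]^w$.

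A *background value* for a group is a uniformly random pair $(\alpha,\beta)$ of such vectors. A *planted value* is obtained by picking a uniform column $c$, and then a uniform pair subject to $\alpha_c=\beta_c$. To sample from $\mu$, pick a uniform *location* in each block, which is one of its groups. Give these groups planted values and all other groups background values, independently.

**Proposition 2.** *Let $P\subseteq X_L$ be the set of binary solutions of $M\le2^{\log^2L/(6\log\log L)}$ linear inequalities. Then $\mu(P)<2^{-\sqrt L}$.*

Theorem 3 follows. Indeed, by Proposition 1, a counterexample to it would express $X_L$ as a union of $2^{O(L^{3/7}\log^2L)}<2^{\sqrt L}$ such sets.

For the rest of this section, suppose that $\mu(P)\ge2^{-\sqrt L}$. Write inequality $i$ as
$$\sum_{j=1}^K f_{ij}(x_j)\le b_i,$$
where $x_j\in[q]^w$ is the value of half $j$. After a small increase of the $b_i$, we may assume that all slacks are positive on $P$.

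### 3.1 Short Signatures Explain Every Constraint

A *signature* is a family of maps $\pi_1,\dots,\pi_K$ with domain $[q]^w$. It has *length* $\ell$ if each map takes at most $2^\ell$ values. Below, $j\in[K]$ and $\alpha\in[q]^w$ are uniform and independent, and $Z=(j,\pi_j(\alpha))$.

The next lemma finds one short signature that predicts every $f_{ij}$ with an error much smaller than the slack of inequality $i$.

**Lemma 2.** *There are a set $C\subseteq P$ with $\mu(C)\ge2^{-L}$, a signature of length $L^{19}$, and functions $g_1,\dots,g_M$ such that, for every $i$,*
$$\Pr\big[\,|f_{ij}(\alpha)-g_i(Z)|>4\Delta_i/L^2\,\big]\le 2L^{-7},$$
*where $\Delta_i$ is the minimum slack of inequality $i$ on $C$.*

*Proof.* Let $\kappa=L^{12}$ and $\lambda=\lfloor\log^2L/(5\log\log L)\rfloor$. For a power of two $\Delta$, a point *touches* the pair $(i,\Delta)$ if its slack in inequality $i$ lies in $(\Delta/2,\Delta]$. A pair touched by some binary point is an *item*. By Lemma 1, there are at most $2^\lambda$ items.

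**Step 1: Each relevant item has low entropy.** Fix an item $e=(i,\Delta)$, and divide the real line into intervals of length $\Delta/\kappa$. A value $\alpha$ of half $j$ is *rare* for $e$ if the interval containing $f_{ij}(\alpha)$ receives less than a $2^{-2L}$ fraction of the values of that half. Let $Y_e(j,\alpha)$ be the left endpoint of this interval, or 0 if $\alpha$ is rare. For each $j$, the function $Y_e$ takes at most $2^{2L+1}$ values.

Call $e$ *diffuse* if a uniform pair $(j,\alpha)$ is rare with probability more than $L^{-14}$. We claim that a sample from $\mu$ touches a given diffuse item with probability at most $2^{-L}$.

To see this, condition on the locations. The probability that no background half is rare is at most $\exp(2m-L^{-14}K)$. Next fix a background half $j$ and the values of all other halves. Touching $e$ confines $f_{ij}(x_j)$ to at most $\kappa$ intervals. So the probability that $x$ touches $e$ and $x_j$ is rare is at most $\kappa2^{-2L}$. The claim follows because
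$$\exp(2m-L^{-14}K)+K\kappa2^{-2L}\le2^{-L}.$$

Let $C_0$ consist of the points of $P$, in the support of $\mu$, that touch no diffuse item. Then $\mu(C_0)\ge2^{-s_0}$, where $s_0=\lceil\sqrt L\rceil+1$.

**Step 2: Few touched items can be independent.** Fix a signature. An item $e=(i,\Delta)$ is *resolved* if some function $g$ satisfies
$$\Pr\big[\,|Y_e-g(Z)|>\Delta/L^2\,\big]\le L^{-7}.$$
A resolved item stays resolved when the signature is refined. A sequence $e_1,\dots,e_r$ of unresolved items, with repetitions allowed, is *independent* if
$$I(Y_{e_l};Y_{e_1},\dots,Y_{e_{l-1}}\mid Z)\le L^{-14}\qquad\text{for all }l.$$

*Claim. Let $s_0\le s\le L$ be an integer, let $C\subseteq C_0$ have $\mu(C)\ge2^{-s}$, and put $R=3s+30$. The points of $C$ that touch all items of some independent sequence of length $R$ have measure at most $\mu(C)/2$.*

Consider the following experiment. Sample $x$, and pick halves $j_1,\dots,j_\kappa$ uniformly and independently. Put $\alpha_h=x_{j_h}$, and draw $\alpha'_h$ uniformly among the values that have the same signature as $\alpha_h$. The draw is *proper* if the $j_h$ are distinct background halves. Given $x$ and its locations, this fails with probability at most $\kappa/p+\kappa^2/K=o(1)$.

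For a proper draw and $\sigma\subseteq[\kappa]$, obtain $x^\sigma$ from $x$ by replacing $\alpha_h$ with $\alpha'_h$ for each $h\in\sigma$. The outcome is *sparse* if it is proper and less than a $2^{-s-4}$ fraction of the sets $\sigma$ have $x^\sigma\in C$.

Under $\mu$, swapping $\alpha_h$ with $\alpha'_h$ preserves the distribution of a proper draw. So $x$ is a uniformly random corner of the cube $\{x^\sigma\}$, and $\Pr[x\in C\text{ and sparse}]\le2^{-s-4}$. Thus
$$\Pr[\text{sparse}\mid x\in C]\le1/16. \tag{1}$$

Now fix an independent sequence $e_1,\dots,e_R$, and let $\Delta^{(l)}$ be the scale of $e_l$. Let $C'\subseteq C$ be a set of points that touch all its items, with $\mu(C')\ge2^{-L^2}$. We show that
$$\Pr[\text{sparse}\mid x\in C']\ge1/2. \tag{2}$$

Conditioning on $C'$ costs relative entropy at most $L^2$. Given the locations, the background halves are independent and uniform under $\mu$. Apply superadditivity to $\lfloor(K-2m)/\kappa\rfloor$ random disjoint $\kappa$-tuples of them. It shows that a random proper tuple has average relative entropy $O(\kappa L^2/K)=o(1)$ from uniform. Hence, up to $o(1)$ in total variation, the pairs $(j_h,\alpha_h)$ are independent and uniform.

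Since the items are not diffuse, the probability that some $\alpha_h$ or $\alpha'_h$ is rare for one of them is then at most $2\kappa RL^{-14}=o(1)$. Put
$$D_{hl}=Y_{e_l}(j_h,\alpha'_h)-Y_{e_l}(j_h,\alpha_h).$$
If no value is rare, each $D_{hl}$ is within $\Delta^{(l)}/\kappa$ of the true change in the left-hand side. In that case $x^\sigma\in P$ implies
$$\sum_{h\in\sigma}D_{hl}\le2\Delta^{(l)}\qquad\text{for all }l\in[R]. \tag{3}$$

Compare this with an *ideal* experiment. There, for each $h$, we sample $Z_h$ and then draw all $2R$ values of the $Y_{e_l}$ independently from their distributions given $Z_h$. By the chain rule and the independence of the sequence, the relative entropy between the two experiments is at most $2\kappa RL^{-14}=o(1)$. So it suffices to analyze the ideal one.

Since $e_l$ is unresolved, $\Pr[|D_{hl}|>\Delta^{(l)}/L^2]>L^{-7}$. Otherwise one of the two independent copies of $Y_{e_l}$ could be fixed, as a function of $Z$, to serve as $g$. Choose $\sigma$ uniformly. Except with probability $R\exp(-L^5/16)$, each sum in (3) has at least $L^5/4$ terms that exceed $\Delta^{(l)}/L^2$ in absolute value.

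Condition on such a $\sigma$ and on all the $|D_{hl}|$. The signs are then independent and uniform. By Fact 2, the $l$-th sum lies in $[-2\Delta^{(l)},2\Delta^{(l)}]$ with probability at most $(2L^2+1)/\sqrt{L^5/4}\le1/2$. By symmetry, it satisfies (3) with probability at most $3/4$, independently for different $l$. Therefore (3) holds with probability at most
$$(3/4)^R+R\exp(-L^5/16)\le2^{-s-9}.$$
By Markov's inequality, the fraction of sets $\sigma$ satisfying (3) is below $2^{-s-4}$ with probability at least $31/32$. This proves (2).

Finally, assign one sequence to each point counted in the claim. This divides these points into at most $2^{\lambda R}$ classes. The classes of measure below $2^{-L^2}$ have total measure at most $\mu(C)/4$. By (1) and (2), the others have total measure at most $\mu(C)/8$. The claim follows.

**Step 3: Shrinking the list of unresolved items.** We maintain a signature, a list $\mathcal L$ of items, and a set $C\subseteq C_0$ with $\mu(C)\ge2^{-s}$. The invariant is that every unresolved item touched by a point of $C$ belongs to $\mathcal L$. Start with the constant signature, the list of all items, $C=C_0$, and $s=s_0$. While $\mathcal L$ is nonempty, run the following phase.

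Say that a sequence $S$ of items *informs* $e$ if $I(Y_e;Y_S\mid Z)>L^{-14}$, where $Y_S=(Y_{e'})_{e'\in S}$. As long as some sequence $S$ of at most $4L$ items informs at least $|\mathcal L|/L$ members of $\mathcal L$, append $Y_S$ to the signature.

The sum $\sum_{e\in\mathcal L}H(Y_e\mid Z)$ is at most $(2L+1)|\mathcal L|$, and each such step lowers it by at least $L^{-15}|\mathcal L|$. So there are at most $(2L+1)L^{15}$ steps. Each lengthens the signature by at most $4L(2L+1)$, for a total of at most $17L^{18}$.

Now apply the claim. For each $x\in C$, greedily extend an independent sequence of items that $x$ touches. On at least half of $C$, by measure, the process stops at a length below $R\le4L$. When it stops, the sequence informs every unresolved item that $x$ touches.

Keep only the points that stop at the most popular sequence $S$, and keep only the members of $\mathcal L$ that $S$ informs. The invariant is preserved. The list shrinks by a factor of more than $L$, and $s$ is replaced by $s+1+\lambda R\le5\lambda s$.

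There are at most $\lambda/\log L+1$ phases. Thus, throughout,
$$s\le s_0(5\lambda)^{\lambda/\log L+1}\le L^{0.9+o(1)}\le L,$$
so the claim always applies. The final signature has length $L^{19}$.

At the end, consider inequality $i$ and the item $(i,\Delta)$ with $\Delta/2<\Delta_i\le\Delta$. A point of $C$ touches it, so it is resolved and not diffuse. Let $g_i$ be the function that resolves it. Except with probability $L^{-7}+L^{-14}$,
$$|f_{ij}(\alpha)-g_i(Z)|\le\Delta/\kappa+\Delta/L^2\le4\Delta_i/L^2. \qquad\square$$

### 3.2 Most Points Are Isolated

A short signature cannot tell a planted value from a background value. We use this to show that the planted groups of a typical point of $C$ cannot be moved.

*Proof of Proposition 2.* Take $C$ and the signature from Lemma 2.

Consider a group with halves $j,j'$ and a planted value $(\alpha,\beta)$. Each of $\alpha$ and $\beta$ is uniform, and they are independent given the column $c$ and their common entry. Hence
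$$I\big(\pi_j(\alpha);\pi_{j'}(\beta)\big)\le\frac1w\sum_{c=1}^wI\big(\pi_j(\alpha);\alpha_c\big)\le\frac{L^{19}}{w}=L^{-14}.$$
Resample $\alpha$ and $\beta$ independently within their signature classes. By Pinsker's inequality, the new pair is within $L^{-7}$ of a background value in total variation. We can therefore couple a planted value with a background value so that the latter equals the resampled pair, except with probability $L^{-7}$. Draw such a couple for every group, independently.

Call a group *heavy* for $i$ if switching between its two values changes the left-hand side of inequality $i$ by more than $16\Delta_i/L^2$. For this to happen, the coupling must fail, or one of four uniform half-values must be exceptional in Lemma 2. So the probability of being heavy, averaged over the groups, is at most $9L^{-7}$.

Now choose the locations, which yields a sample $x$ from $\mu$. Call a block *clean* if none of its background values has a true term. The expected number of blocks that are not clean is at most $mpw/q=1$. By Chernoff's bound, the following all hold except with probability $(2M+1)2^{-2L}$:

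1. for each $i$, at most $54L^{18}$ groups are heavy for $i$;
2. for each $i$, at most $2L$ of the chosen locations are heavy for $i$;
3. at most $2L$ blocks are not clean.

So, with probability at least $2^{-L-1}$, these properties hold and $x\in C$. Condition on such an outcome.

For each clean block $b$, obtain $x^{-b}$ from $x$ by giving the location in $b$ its background value. Then $x^{-b}\notin X_L$, so it violates some inequality $i_b$.

Pick a uniform set $T$ of $2L$ blocks, and a new uniform location in each of them. By properties 1–3, except with probability
$$\frac{4L^2}{m}+\frac{8L^3}{m-1}+\frac{216L^{20}}{p}=o(1),$$
every $b\in T$ satisfies the following:

- $b$ is clean;
- no old location in $T\setminus\{b\}$ is heavy for $i_b$;
- no new location is heavy for $i_b$.

Suppose this is so. For $\sigma\subseteq T$, let $x^\sigma$ be the point that uses the new locations in the blocks of $\sigma$. If $b\in\sigma$, then $x^\sigma$ is obtained from $x^{-b}$ by switching fewer than $4L$ groups, none of which is heavy for $i_b$. Its slack in inequality $i_b$ is therefore less than
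$$4L\cdot16\Delta_{i_b}/L^2<\Delta_{i_b},$$
and so $x^\sigma\notin C$.

We have shown that, with probability at least $2^{-L-2}$, the empty set is the only $\sigma$ with $x^\sigma\in C$. However, swapping the old and new locations in any blocks of $T$ preserves the distribution of the whole experiment. Each of the $2^{2L}$ sets $\sigma$ is thus equally likely to be the only one, and the probability is at most $2^{-2L}$. This is a contradiction. □

## 4 Eliminating the Logical Variables

We now build a graph with nearly $n^2$ overlapping blocks on at most $n$ vertices. Fix $k\ge3$, $d\ge1$, and $0<\varepsilon<1$. Put
$$D=\lceil13/\varepsilon\rceil,\qquad h=\lfloor n^{1/(D+2)}\rfloor.$$
Let $L$ be the largest integer for which $J=2Q+1$ satisfies $J^{D+1}\le h$, where $Q=L^{112}$ and $m=L^4$ as before. Then $L\ge n^\gamma$ for some $\gamma>0$ that depends only on $\varepsilon$.

### 4.1 The Graph

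Let $A$ and $B$ be disjoint copies of $[h]^D$. Their elements are the *terminals*. Write $|\cdot|$ for the Euclidean norm. By the pigeonhole principle, some integer $\rho>0$ equals $|a-b|^2$ for at least $h^{2D-3}$ pairs $(a,b)\in A\times B$. Call these pairs *critical*. The rest of the graph is as follows.

- **Layers.** For each $j\in[2Q]$, layer $j$ is a copy of $[Jh]^D$. Let $j$ be odd, let $u$ be in layer $j$, and let $v$ be in layer $j+1$. Join $a\in A$ to $u$ if $|u-Ja|^2=j^2\rho$. Join $u$ to $v$ if $|v-u|^2=\rho$. Join $v$ to $b\in B$ if $|Jb-v|^2=(J-j-1)^2\rho$.
- **Helpers.** One helper is adjacent to all of $A$, and another to all of $B$. For each prime $\ell$ among the first $\lfloor\log(Dh^2)\rfloor+1$, and all $\bar a,\bar b\in\mathbb Z_\ell^D$ with $|\bar a-\bar b|^2\not\equiv\rho\pmod\ell$, add a helper adjacent to every $a\equiv\bar a$ in $A$ and every $b\equiv\bar b$ in $B$.
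- **Hub.** One vertex is adjacent to all layer vertices and all helpers.
- **Tails.** Attach a path with $\lceil(k-3)/2\rceil$ edges to each $a\in A$, and a path with $\lfloor(k-3)/2\rfloor$ edges to each $b\in B$.

There are at most $h^{D+1}+kh^D+(\log h)^{O(1)}\le n$ vertices. Pad the graph with isolated vertices. From now on, the padding is unselected and every other vertex outside the layers is selected.

For a critical pair $(a,b)$, let $z_j=(J-j)a+jb$, regarded as a vertex of layer $j$. The *block* of $(a,b)$ consists of the $Q$ terms $(z_j,z_{j+1})$ with $j$ odd. Any two of the $z_j$ determine $(a,b)$, so distinct blocks share at most one vertex. Since $a$ and $z_j$ determine $b$, each layer vertex lies in at most $h^D$ blocks.

**Lemma 3.** *The selected vertices form a $k$-club if and only if every block has a true term.*

*Proof.* First ignore the tails. Two nonterminals are within distance 2 through the hub. Each terminal has a helper as a neighbor, so it is within distance 3 of every nonterminal.

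Two terminals that do not form a critical pair share a helper. This is clear if they are on the same side. Otherwise $|a-b|^2-\rho$ is a nonzero integer of absolute value at most $Dh^2$, so one of our primes does not divide it.

The terminals of a critical pair $(a,b)$ are nonadjacent and have no common neighbor. A path of length 3 between them must have the form $a,u,v,b$, with $u$ in an odd layer $j$ and $v$ in layer $j+1$. The polygonal line through $Ja,u,v,Jb$ then has length $J\sqrt\rho=|Jb-Ja|$. It is therefore straight, which forces $(u,v)=(z_j,z_{j+1})$. Conversely, every true term gives such a path. So $a$ and $b$ are within distance 3 exactly when their block has a true term.

Now restore the tails. They add $k-3$ to the largest distance associated with a critical pair. All other distances are at most $\max\{2+2\lceil(k-3)/2\rceil,\ 3+\lceil(k-3)/2\rceil\}\le k$. □

### 4.2 Making the Gates Affine

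Regard the gates as functions of the layer variables. A function is *sensitive* to $u$ at $x$ if flipping $u$ changes its value. Write $x\oplus u$ for the flipped point.

**Lemma 4.** *Consider a circuit of depth $d$ with $N\le n^2$ gates. There are an assignment $x^*$ and a family of $N(\log n)^{O(1)}$ bad pairs of layer vertices such that:*

1. *every block has more than $m$ true terms under $x^*$; and*
2. *if $F$ contains no bad pair, and the variables outside $F$ are fixed as in $x^*$, then each gate depends on at most one variable.*

*Proof.* Choose $x^*$ uniformly. Each block has $Q/4$ true terms in expectation, so property 1 holds with probability $1-o(1)$.

Take $\eta$ from Fact 3, and let $\theta=40\log n/\eta$. If a gate is sensitive to more than $\theta$ variables at $x$, then with probability at least $1/2$ a random restriction around $x$ leaves more than $10\log n$ of them free. The restricted gate then has no decision tree of depth $10\log n$. So, at a uniform point, a gate is sensitive to more than $\theta$ variables with probability at most $2n^{-5}$. By a union bound, we may assume that this happens for no gate, either at $x^*$ or at any point $x^*\oplus u$.

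By De Morgan's laws, we may take every gate $g$ to be a conjunction. If $g(x)=1$, let $W(g,x)$ be the set of variables to which $g$ is sensitive at $x$. Otherwise, let it be the corresponding set for the first input of $g$ that is false at $x$. Declare a pair of distinct vertices $u,v$ bad if, for some gate $g$,
$$u\in W(g,x^*)\qquad\text{and}\qquad v\in W(g,x^*)\cup W(g,x^*\oplus u).$$
There are at most $2\theta^2N$ bad pairs.

Fix the variables outside $F$, and suppose $g$ is the first gate that depends on two or more variables. Then $g$ is a conjunction of literals of at least two variables of $F$. Each of its inputs is one of these literals or the constant 1.

If $g(x^*)=1$, all these variables lie in $W(g,x^*)$. Otherwise, the first false input is a literal of some $u\in F$, and $u\in W(g,x^*)$. At $x^*\oplus u$, either $g$ is true and hence sensitive to another variable of $F$, or its first false input is a literal of another variable of $F$. In every case, $F$ contains a bad pair. □

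*Proof of Theorem 1.* Take a formulation as in the theorem, and apply Lemma 4 to its logical variables. Since $n\le2h^{D+2}$ and $\varepsilon D\ge13$, there are at most $h^{2D-9}(\log n)^{O(1)}$ bad pairs.

Choose $m$ blocks uniformly and independently, and let $F$ be the set of their vertices. A given pair of vertices lies in $F$ with probability at most
$$m\,h^{3-2D}+m^2h^{6-2D}\le h^{7-2D}.$$
Two of the chosen blocks intersect with probability at most $2Qm^2h^{3-D}=o(1)$. Hence some choice gives $m$ disjoint blocks such that $F$ contains no bad pair.

Fix the variables outside $F$ as in $x^*$. Every other block has at most $m$ vertices in $F$, so it keeps a true term. By Lemma 3, the assignments to $F$ that give $k$-clubs form a copy of $X_L$.

By Lemma 4, every gate is now an affine function of the variables in $F$. Substitute these functions for the logical variables. By Definition 3, the result is a formulation for $X_L$ with the same number of constraints, whose only auxiliary variables are the unrestricted ones. Since $L\ge n^\gamma$, Theorem 3 gives the first bound for a suitable $c=c(\varepsilon)$.

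If there are no unrestricted variables, we use a hiding set, as in Kaibel and Weltge (2015). Set all variables to 1 in all chosen blocks but one. In the remaining block, consider the $2^{Q-1}$ assignments in which every term is $(1,0)$ or $(0,1)$, with an even number of the former. None belongs to $X_L$, and any two differ in at least two terms.

Given two such points, pick two terms in which they differ. Replace these terms by $(1,1),(0,0)$ in the first point and by $(0,0),(1,1)$ in the second. This gives two points of $X_L$ with the same sum as the original two. So no valid inequality cuts off both, and at least $2^{Q-1}\ge2^{n^c}$ constraints are needed. □

## 5 A Formulation with Few Variables

Unrestricted variables can do what logical variables cannot. By the Chinese remainder theorem, one large integer can track all short paths at once.

*Proof of Theorem 2.* For each nonadjacent pair $j=\{a,b\}$, list the following conjunctions: $\neg x_a$; $\neg x_b$; and, for each $a,b$-path with at most $k$ edges, the conjunction of its interior variables. Let $N_j(x)$ be the number of them that are true. Then $x$ is a $k$-club if and only if $N_j(x)\ne0$ for all $j$.

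Let $\tau=n^{O(k)}$ be the total number of conjunctions. Choose distinct primes $p_j>\tau$, and put
$$\Lambda=\prod_jp_j,\qquad Y(x)=\sum_j\frac{\Lambda}{p_j}N_j(x).$$
The prime $p_j$ divides $Y(x)$ exactly when $N_j(x)=0$. So $x$ is a $k$-club if and only if some integer $y_0\in[0,\Lambda]$ satisfies
$$y_0Y(x)\equiv1\pmod\Lambda. \tag{4}$$

Index the conjunctions by $\nu$, and let $j(\nu)$ be the pair to which $\nu$ belongs. Choose pairwise coprime prime powers $q_\nu\ge3\tau\Lambda^2$. Split the vertices into $r=\lceil n/\beta\rceil$ sets $V_1,\dots,V_r$ of size at most $\beta$.

For each $i$ and each $\xi\in\{0,1\}^{V_i}$, choose an integer $0\le a_{i\xi}<\prod_\nu q_\nu$ with the following residues. It is $0$ modulo $q_\nu$ if $\xi$ falsifies a literal of $\nu$, and it is $1$ modulo $q_\nu$ otherwise. Put
$$\Theta=\sum_\nu\frac{\lfloor q_\nu/p_{j(\nu)}\rfloor}{q_\nu},\qquad \Gamma=\Lambda\Big(\prod_\nu q_\nu\Big)^r.$$
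Let $\delta_{i\xi}(x)$ be the Hamming distance between $\xi$ and the restriction of $x$ to $V_i$. This is an affine function of $x$. The formulation has integer variables $y_0,U$ and continuous variables $y_1,\dots,y_r$:
$$0\le y_0\le\Lambda, \tag{5}$$
$$|y_i-a_{i\xi}\,y_{i-1}|\le\Gamma\,\delta_{i\xi}(x)\qquad\forall i\in[r],\ \forall\xi\in\{0,1\}^{V_i}, \tag{6}$$
$$\Big|\Theta y_r-U-\frac1\Lambda\Big|\le\frac1{3\Lambda}. \tag{7}$$

Given $x$ and $y_0$, constraints (6) force $y_i=a_{i\xi}y_{i-1}$ for the $\xi$ that agrees with $x$. The other constraints (6) then hold by the choice of $\Gamma$. So $y_r$ is an integer. Modulo $q_\nu$, it is congruent to $y_0$ if $\nu$ is true and to $0$ otherwise.

It follows that, modulo 1, the number $\Theta y_r$ is within
$$y_0\sum_\nu\frac1{q_\nu}\le\frac1{3\Lambda}$$
of $y_0Y(x)/\Lambda$. Hence (4) implies that (7) holds for some integer $U$. Conversely, (7) implies that the integer $y_0Y(x)-1$ is within $2/3$ of a multiple of $\Lambda$, which is (4).

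All coefficients have polynomially many bits, and each can be computed in polynomial time. □

## 6 Conclusion

For fixed $k\ge3$, the recursive and cut-like formulations mark a real divide. Among compact formulations whose auxiliary variables are logical of fixed depth, the recursive formulation has the optimal exponent for the worst-case number of variables. This remains so when $n^c$ unrestricted variables are added. With unrestricted variables alone, the number needed lies between $n^{\Omega(1)}$ and $O(n/\log n)$.

Several gaps remain. The constant $c$ is very small, and we have not tried to optimize it. When unrestricted variables are present, our bound on the number of constraints is quasi-polynomial rather than exponential. Finally, the coefficients in Theorem 2 are far too large for floating-point solvers. We do not know whether a compact formulation with polynomially bounded integer coefficients can have $n^{2-\varepsilon}$ variables.
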